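\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\la}{\lambda}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\veps}{\varepsilon}
\newcommand{\dbar}{\bar\partial}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rev}{rev}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Perturbations of Dual Minimal Bases\\ and the Distance to a Change of Minimal Indices}
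\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A polynomial matrix $M(\la)$ with full-Sylvester-rank is a minimal basis whose right minimal indices are the generic ones. The known perturbation bounds for its dual minimal bases use the smallest singular values of Sylvester matrices. These can be exponentially smaller than the distance $\rho$ from $M(\la)$ to the complex polynomial matrices, of the same size and of no larger degree, that do not have full-Sylvester-rank. In this paper we obtain a perturbation theorem in terms of $\rho$ itself, which holds for every dual minimal basis and every perturbation of norm less than $\rho$. If $M(\la)$ has norm one and the perturbation has norm at most $\rho/2$, the amplification factor is bounded by a polynomial in the size and the degree times $\rho^{-2}$ when the right minimal indices are all equal, and times $\rho^{-3}\delta^{-1}$ otherwise. Here $\delta\geq\rho$ is the distance to a loss of rank at a finite point or at infinity. In addition, we prove that the exponents $2$ and $3$ cannot be lowered, even at the cost of any polynomial factor in the size and any fixed power of $\delta^{-1}$.
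\end{abstract}

\section{Introduction}

Minimal bases of rational vector subspaces have been a basic tool of linear systems theory and coding theory since the work of Forney \cite{For75}; see also \cite{Kai80}. More recently, pairs of dual minimal bases have been used to build linearizations and $\ell$-ifications of polynomial matrices and to analyze their backward errors \cite{DLPV,VD}. Such analyses need to know how much a dual minimal basis changes when the given basis is perturbed.

Van Dooren and Dopico \cite{VD} answered this question for the generic $m\times(m+n)$ polynomial matrices $M(\la)$ of degree $d$, which they called matrices with full-Sylvester-rank. Let $N(\la)$ be a minimal basis dual to $M(\la)$, with highest-row-degree coefficient matrix $N_{hr}$, and let $\veps$ be the norm of a perturbation of degree at most $d$. With the norms recalled in Section \ref{sec.prelim}, \cite[Theorem 7.1]{VD} provides a dual minimal basis $\wt N(\la)$ of the perturbed matrix such that
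\begin{equation}\label{eq.old}
\frac{\|\wt N-N\|_F}{\|N\|_F}\leq\frac{2\,\veps}{\theta_2(M)},
\qquad\mbox{provided that}\qquad
\veps<\frac{\theta_1(M)}{2}\,\frac{\sigma_n(N_{hr})}{\|N\|_F}.
\end{equation}
The numbers $\theta_1(M)\leq\theta_2(M)$ are scaled smallest singular values of Sylvester matrices of $M(\la)$. This theory was extended in \cite{DV2} to prescribed row degrees by means of trimmed Sylvester matrices, which are the ordinary ones when those degrees are equal. As far as we know, \eqref{eq.old} is the best general bound available in the setting of \cite{VD}.

It is observed in \cite[Section 6]{VD} that these singular values ignore the structure of the Sylvester matrices, and so underestimate the true radius $\rho$ within which full-Sylvester-rank is preserved. The loss can be very large. In Example \ref{ex.one}, a $k\times(k+1)$ pencil of norm at most $\sqrt5$ has $\rho\geq k^{-3/2}$ and $\theta_2(M)\leq2^{1-k}$. Thus, \eqref{eq.old} leaves open whether the dual bases of a very robust minimal basis can be exponentially sensitive.

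The main goal of this paper is to prove that they cannot, and to find the exact power of $\rho$ that governs their sensitivity. Theorem \ref{thm.main} replaces the condition in \eqref{eq.old} by $\veps<\rho$. This condition does not involve $N(\la)$ and is the weakest possible one for complex perturbations. For $\veps\leq\rho/2$, the same theorem allows us to replace $2/\theta_2(M)$ by
\[
96\,k'd\,\frac{\|M\|}{\rho^2}\quad\mbox{if $n$ divides $md$},
\qquad\qquad
O\!\left((mdk')^8\right)\frac{\|M\|^3}{\rho^3\,\delta}\quad\mbox{otherwise},
\]
whenever this is smaller. Here $k'=\lceil md/n\rceil$, and $\delta\geq\rho$ is the distance to a loss of rank at a point of $\CC\cup\{\infty\}$. The first case is the one that appears in the backward error analyses mentioned above. Theorem \ref{thm.sharp} shows that, among bounds with polynomial dependence on the size and on $\delta^{-1}$, the exponents $2$ and $3$ are both optimal.

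The comparison of condition numbers with distances to ill-posed problems goes back a long way and was studied systematically by Demmel \cite{Dem87}. The closest bound with a fixed exponent that we know is due to Fricain, Hartmann, Ross, and Timotin \cite{FHRT}. They bound the solutions of the B\'ezout identity for two scalar polynomials by the inverse square of a measure of coprimeness, with a constant depending on the degrees. We also borrow two techniques. The rank one factors in Section \ref{sec.null} are of the kind classically used to displace poles and zeros of rational matrices \cite{VD90}. The use of a pointwise right inverse and of its $\dbar$-derivative in Theorem \ref{thm.unequal} comes from proofs of the corona theorem, in particular from the matrix version by Treil and Wick \cite{TW}.

The paper is organized as follows. Section \ref{sec.prelim} contains the basic definitions. In Section \ref{sec.null} we show how $\rho$ restricts the polynomial null vectors of $M(\la)$. These restrictions yield first order bounds in Section \ref{sec.first} and the main theorem in Section \ref{sec.main}. The optimality of the exponents is proved in Section \ref{sec.sharp}, and Section \ref{sec.concl} presents the conclusions.

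\section{Preliminaries}\label{sec.prelim}

We fix positive integers $m,n,d$ and denote by $\cP$ the space of complex $m\times(m+n)$ polynomial matrices of degree at most $d$. We set
\[
k:=\lfloor md/n\rfloor,\qquad k':=\lceil md/n\rceil,\qquad t:=nk'-md .
\]
So, $k=k'$ if $t=0$, and $k=k'-1$ if $t>0$. The Sylvester matrix $S_j(P)$ of a polynomial matrix $P(\la)$ is the matrix, in the monomial basis, of the map $f\mapsto Pf$ on polynomial vectors of degree at most $j-1$. In particular, $S_1(P)$ stacks the coefficients of $P(\la)$. As in \cite{VD}, we use the norms
\[
\|P\|:=\|S_1(P)\|_2,\qquad \|P\|_F:=\|S_1(P)\|_F ,
\]
and the inequality $\|S_j(P)\|_2\leq\sqrt j\,\|P\|$. The Euclidean norm of a constant vector $u$ is $|u|$. For a polynomial column vector $f$, $\|f\|^2$ is the mean of $|f|^2$ on the unit circle, and $\|P\|=\max_{|u|=1}\|Pu\|$. We write $\rev_jP(\la):=\la^jP(1/\la)$, we denote the Moore--Penrose pseudoinverse by $(\cdot)^\dagger$, and we define
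\[
\cK_j(M):=\{f\in\CC[\la]^{m+n}\;:\;Mf=0,\ \deg f\leq j\}.
\]

A polynomial basis of a rational subspace is \emph{minimal} if the sum of its degrees is as small as possible. A minimal basis has full rank at every point of $\CC$. Moreover, the polynomial vectors of degree at most $j$ in the subspace are the sums of polynomial multiples of the basis vectors in which each term has degree at most $j$ \cite{For75}. An $n\times(m+n)$ matrix $N(\la)$ is \emph{dual} to a minimal basis $M(\la)\in\cP$ if the columns of $N(\la)^T$ are a minimal basis of the right null-space of $M(\la)$. Their degrees are the \emph{right minimal indices} of $M(\la)$.

A matrix $M\in\cP$ has \emph{full-Sylvester-rank} if all the matrices $S_j(M)$ have full rank. We need the following results from \cite[Lemma 4.2, Theorems 4.3 and 4.4]{VD}.

\begin{theorem}\label{thm.known}
For $M\in\cP$, the following statements are equivalent.
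\begin{itemize}
\item[\rm(a)] $M$ has full-Sylvester-rank.
\item[\rm(b)] $S_{k'}(M)$ has full row rank and, if $t>0$ and $k'>1$, $S_{k'-1}(M)$ has full column rank.
\item[\rm(c)] The right minimal indices of $M$ are $k'-1$, repeated $t$ times, and $k'$, repeated $n-t$ times.
\end{itemize}
In this case, $M$ is a minimal basis, its coefficient of degree $d$ has rank $m$, and $S_j(M)$ has full row rank for all $j\geq k'$. If $t=0$, then $S_k(M)$ is square.
\end{theorem}

Hence, if $M$ has full-Sylvester-rank, then $\cK_{k-1}(M)=\{0\}$, and evaluation at any $y\in\CC$ maps $\cK_{k'}(M)$ onto $\ker M(y)$. If $t>0$, then also $\dim\cK_k(M)=t$. With this notation, the number $\theta_2(M)$ in \eqref{eq.old} is
\[
\theta_2(M)=\min_{j\in\{k,k'\}}\frac{\sigma_{\min}(S_{j+1}(M))}{\sqrt{j+1}} .
\]
The new bounds are expressed through the following quantities.

\begin{definition}
Let $M\in\cP$ have full-Sylvester-rank, and let $w(y):=(\sum_{i=0}^d|y|^{2i})^{1/2}$. We define
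\begin{align*}
\rho(M)&:=\inf\{\|\Delta\|\;:\;\Delta\in\cP,\ M+\Delta\mbox{ does not have full-Sylvester-rank}\},\\
\delta(M)&:=\inf_{y\in\CC}\frac{\sigma_m(M(y))}{w(y)},\qquad\qquad \mu(M):=\frac{\|M\|}{\rho(M)} .
\end{align*}
\end{definition}

We omit the argument $M$ when no confusion can arise. Note that complex perturbations are allowed in $\rho$ even if $M$ is real. By \cite[Theorem 6.6]{VD}, $\rho\geq\theta_1(M)>0$. The formula for $\delta$ is analogous to that of Eising for the distance to uncontrollability \cite{Eis84}. Indeed, $\|\Delta(y)\|_2\leq w(y)\|\Delta\|$ for every $\Delta\in\cP$, and any value $\Delta(y)=E$ is attained with equality by $\Delta(\la)=E\sum_{i=0}^d(\bar y\la)^i/w(y)^2$. Therefore, $\delta$ is the distance to a loss of rank, and
\begin{equation}\label{eq.order}
0<\rho\leq\delta\leq\|M\|,\qquad \mu\geq1 .
\end{equation}
A perturbation of norm $\veps<\rho$ changes $\rho$ and $\delta$ by at most $\veps$. The reversal $\rev_d$ only permutes the rows and columns of Sylvester matrices, and it preserves $\|M\|$, $\rho$, and $\delta$.

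Finally, let $Q_xf:=(f(\la)-f(x))/(\la-x)$. If $f$ is a polynomial vector of degree at most $D$, then
\begin{equation}\label{eq.div}
\|Q_xf\|\leq D\,\|f\|\qquad\mbox{whenever $|x|\leq1$ or $f(x)=0$.}
\end{equation}
For $|x|\leq1$ this holds because $Q_xf=\sum_{i=1}^Dx^{i-1}Q_0^if$ and $Q_0$ is a contraction. The case $|x|>1$, $f(x)=0$, follows by reversal.

\section{Null vectors and the radius of robustness}\label{sec.null}

All the results in this section rely on one family of perturbations. Let $M\in\cP$, $x\in\CC$, and let $R$ be a constant square matrix with $M(x)R=0$. Then
\[
M_{x,R}(\la):=M(\la)\left(I+\frac{R}{\la-x}\right)
\]
belongs to $\cP$, and \eqref{eq.div} gives
\begin{equation}\label{eq.cost}
\|M_{x,R}-M\|\leq d\,\|M\|\,\|R\|_2 .
\end{equation}
Moreover, if $Mf=0$ and $f=((\la-x)I+R)\,g$, then $M_{x,R}\,g=0$. The next lemma uses this to remove an approximate zero from a null vector and to lower its degree.

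\begin{lemma}\label{lem.deflate}
Let $M\in\cP$, $f\in\cK_D(M)$, and $x\in\CC$ with $f'(x)\neq0$. Then there exist a constant matrix $R$ and a nonzero $g\in\cK_{D-1}(M_{x,R})$ such that
\[
M(x)R=0,\qquad\|R\|_2\leq D\,\frac{|f(x)|}{|f'(x)|},\qquad f=((\la-x)I+R)\,g .
\]
\end{lemma}

\begin{proof}
Let $u=f(x)$ and $h=Q_xf$, and let $v$ be a unit row vector with $vf'(x)=|f'(x)|$. The scalar polynomial $p(z)=1-z\,v\,h(x-z\,vu)$ has degree at most $D$ and satisfies $p(0)=1$ and $p'(0)=-|f'(x)|$. The reciprocals of its roots add up to $|f'(x)|$, so it has a root $z$ with $|z|\leq D/|f'(x)|$. For this root,
\[
q(\la):=\frac{1-z\,v\,h(\la)}{\la-x+z\,vu}
\]
is a polynomial of degree at most $D-2$. Take $R=z\,uv$ and $g=h+q\,u$. Then $M(x)R=0$ and
\[
((\la-x)I+R)\,g=(\la-x)h+u\,\bigl[(\la-x+z\,vu)\,q+z\,vh\bigr]=(\la-x)h+u=f .\qedhere
\]
\end{proof}

As a consequence, the null vectors of smallest degree cannot vary quickly at any point.

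\begin{corollary}\label{cor.speed}
Let $M\in\cP$ have full-Sylvester-rank. Then $|\psi'(x)|\leq kd\mu\,|\psi(x)|$ for all $\psi\in\cK_k(M)$ and all $x\in\CC$.
\end{corollary}

\begin{proof}
If $\psi'(x)\neq0$, Lemma \ref{lem.deflate} gives $\cK_{k-1}(M_{x,R})\neq\{0\}$. So, $M_{x,R}$ does not have full-Sylvester-rank, and \eqref{eq.cost} implies $\rho\leq d\,\|M\|\,k\,|\psi(x)|/|\psi'(x)|$.
\end{proof}

Corollary \ref{cor.speed} is all that we need when $t=0$. \emph{In the rest of this section, $M\in\cP$ has full-Sylvester-rank and $t>0$.} We set
\begin{equation}\label{eq.sT}
s:=\frac{1}{20\,md^2k'\mu},\qquad T:=\frac{512\,k'}{s}.
\end{equation}
Our goal is Lemma \ref{lem.interp}, which requires two auxiliary results. The first one says that a null vector of degree $k+3$ cannot have four separated approximate zeros.

\begin{lemma}\label{lem.four}
Let $x_1,\dots,x_4\in\CC$ be at mutual distances at least $s$, and let $f\in\cK_{k+3}(M)$. Then $|f'(x_l)|\leq T\,|f(x_l)|$ for some $l$.
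\end{lemma}

\begin{proof}
Assume the contrary, and put $M^{(0)}=M$ and $f_0=f$. For $i=1,2,3$, we apply Lemma \ref{lem.deflate} to $M^{(i-1)}$ and $f_{i-1}$ at $x_i$. This produces $R_i$, $M^{(i)}=M^{(i-1)}_{x_i,R_i}$, and $f_i\in\cK_{k+3-i}(M^{(i)})$. We claim that
\begin{equation}\label{eq.ind}
|f_i'(x_l)|>4^{-i}\,T\,|f_i(x_l)|\qquad\mbox{for all $l>i$.}
\end{equation}
Suppose that this holds for $i-1$, and let $\tau=4^{1-i}T\geq8/s$. Since $k+3\leq3k'$, we have $\|R_i\|_2\leq3k'/\tau=3\cdot4^{i-1}s/512\leq s/2$. For $l>i$ and $a=x_l-x_i$, the identities $f_{i-1}=(aI+R_i)f_i$ and $f_{i-1}'=f_i+(aI+R_i)f_i'$ hold at $x_l$. Hence, at that point,
\[
\tfrac32|a|\,|f_i'|\geq|f_{i-1}'|-|f_i|>\left(\tfrac12\tau|a|-1\right)|f_i| .
\]
Since $\tau/3-2/(3s)\geq\tau/4$, this proves \eqref{eq.ind}.

The norms of the three matrices $R_i$ add up to at most $s/8$, and $ds\leq1/\mu\leq1$. Therefore, \eqref{eq.cost} yields $\|M^{(3)}-M\|\leq(e^{ds/8}-1)\|M\|\leq\rho/4$. So, $M^{(3)}$ has full-Sylvester-rank and $\mu(M^{(3)})\leq2\mu$. By Corollary \ref{cor.speed},
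\[
|f_3'(x_4)|\leq2kd\mu\,|f_3(x_4)|\leq(2k'/s)\,|f_3(x_4)| .
\]
This contradicts \eqref{eq.ind}, because $4^{-3}T=8k'/s$.
\end{proof}

The second auxiliary result exploits the other way in which full-Sylvester-rank can be lost, namely, an increase of $\dim\cK_k$.

\begin{lemma}\label{lem.local}
Let $y,y_2\in\CC$ with $|y_2-y|=s$, and let $u\in\ker M(y)$. Then there exists $\eta\in\cK_{k'}(M)$ such that $\eta(y)=u$ and $|\eta(y_2)|\leq3|u|$.
\end{lemma}

\begin{proof}
Let the $t$ columns of $X(\la)$ be a basis of $\cK_k(M)$ such that $X(y)$ has orthonormal columns. Let $\Omega$ be the closed disc with center $y$ and radius $4mds=1/(5k'd\mu)$. Corollary \ref{cor.speed} and Gronwall's inequality imply
\begin{equation}\label{eq.gron}
\|X(z)-X(y)\|_2\leq e^{1/5}-1<1/4\qquad\mbox{for all $z\in\Omega$.}
\end{equation}
This settles the vectors $u$ in the range of $X(y)$, with constant $5/4$. Since $(5/4)^2+2^2<3^2$, it suffices to prove the lemma with constant $2$ for a unit vector $u$ orthogonal to that range.

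Take any $\eta\in\cK_{k'}(M)$ with $\eta(y)=u$. The expansion of $\eta$ in a minimal basis that contains the columns of $X$ has some nonzero constant coefficient on a vector of degree $k'$. Therefore, the range $\cT(z)$ of $[X(z),\eta(z)]$ has dimension $t+1$ for every $z\in\CC$. We claim that
\begin{equation}\label{eq.claim}
\dist(u,\cT(z))\leq d\mu\,|z-y| .
\end{equation}
Indeed, suppose that this distance $\beta$ is positive, so that $z\neq y$. Choose a row vector $v$ with $v\,\cT(z)=0$, $vu=y-z$, and $|v|=|z-y|/\beta$. For each $f$ in the $(t+1)$-dimensional space $(\la-y)\cK_k(M)+\CC\eta$, define
\[
g:=\frac{1}{\la-y}\left(f-u\,\frac{vf}{\la-z}\right).
\]
The expression in parentheses is a polynomial, because $vf(z)=0$. It vanishes at $y$, because $f(y)$ is a multiple of $u$. So, $g$ is a polynomial vector of degree at most $k$. Moreover, $vg=vf/(\la-z)$, which gives $f=((\la-y)I+uv)\,g$. Thus, $\dim\cK_k(M_{y,uv})\geq t+1$, and $M_{y,uv}$ does not have full-Sylvester-rank. By \eqref{eq.cost}, $\rho\leq d\,\|M\|\,|v|$, which is \eqref{eq.claim}.

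Let $Z=[X(y),u]$, which has orthonormal columns, and let $z\in\Omega$. By \eqref{eq.gron} and \eqref{eq.claim}, every unit vector in the range of $Z$ is within distance $1/4+1/5<1/2$ of $\cT(z)$. The two subspaces have the same dimension, so the same holds with their roles exchanged. Hence
\begin{equation}\label{eq.angle}
|Z^*a|\geq\tfrac{\sqrt3}{2}\,|a|\qquad\mbox{for all $a\in\cT(z)$.}
\end{equation}
Now consider the polynomials
\[
p(z)=\det\bigl(Z^*[X(z),\eta(z)]\bigr),\qquad q(z)=\det\bigl(X(y)^*X(z)\bigr).
\]
They have degree at most $tk+k'\leq md$, take the value $1$ at $y$, and have no zeros in $\Omega$, by \eqref{eq.angle} and \eqref{eq.gron}. Factoring them, we get
\[
|p(y_2)|\leq\left(1+\tfrac{1}{4md}\right)^{md}\leq e^{1/4},\qquad |q(y_2)|\geq\left(1-\tfrac{1}{4md}\right)^{md}\geq\tfrac34 .
\]
By adding to $\eta$ an element of $(\la-y)\cK_k(M)$, which changes neither $\eta(y)$ nor $\cT(z)$ nor $p$, we can assume that $X(y)^*\eta(y_2)=0$. Then $p(y_2)=q(y_2)\,u^*\eta(y_2)$, and \eqref{eq.angle} gives $|\eta(y_2)|\leq\frac{2}{\sqrt3}\cdot\frac43\,e^{1/4}<2$.
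\end{proof}

We can now compare the growth of different null vectors. In words, if some null vector is large at $y$ with respect to its norm, then any admissible value at $y$ is taken by a null vector of correspondingly small norm.

\begin{lemma}\label{lem.interp}
There is an absolute constant $c_1$ with the following property. For all $|y|\leq1$, $u\in\ker M(y)$, and $\psi\in\cK_{k'}(M)$, there exists $\eta\in\cK_{k'}(M)$ such that $\eta(y)=u$ and
\[
|\psi(y)|\,\|\eta\|\leq A\,|u|\,\|\psi\|,\qquad\mbox{where}\quad A:=c_1\,m^3d^6(k')^{13/2}\mu^3 .
\]
\end{lemma}

\begin{proof}
We can assume $u\neq0$ and $\psi(y)\neq0$. Put $y_1=y$. By the maximum principle, there is a point $y_2$ with $|y_2-y|=s$ and $|\psi(y_2)|\geq|\psi(y)|$. Let $\eta$ be given by Lemma \ref{lem.local}.

Consider a point of the unit circle where $|\eta|$ is maximal, together with the two points of the circle at angular distance $1/(2k')$ from it. By Bernstein's inequality, $|\eta|\geq\|\eta\|/2$ at the three points. Their mutual distances are at least $1/(3k')$, so two of them, $x_1$ and $x_2$, are at distance at least $1/(6k')$ from $y$. Since $s\leq1/(20k')$, the points $x_1,x_2,y_1,y_2$ are at mutual distances at least $s$. Define
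\[
f:=(\la-y_1)(\la-y_2)\,\psi+\xi\,(\la-x_1)(\la-x_2)\,\eta\in\cK_{k+3}(M),\qquad|\xi|=\frac{s\,|\psi(y)|}{31\,T\,|u|}.
\]

We choose the argument of $\xi$ so as to avoid cancellation in $f'$. For any vectors $a\neq0$ and $b$, the inequality $|a+e^{i\theta}b|<|a|/2$ holds on a set of angles of measure at most $\pi/3$, as is seen by projecting on $a$. Four such sets cannot cover the circle. Hence we can ensure, for $i=1,2$, that
\[
|f'(y_i)|\geq\tfrac12\,s\,|\psi(y_i)|\geq\tfrac12\,s\,|\psi(y)|,\qquad
|f'(x_i)|\geq\tfrac12\,|\xi|\,|x_1-x_2|\,|\eta(x_i)|\geq\frac{|\xi|\,\|\eta\|}{12k'} .
\]
On the other hand, $(2+s)^2\leq5$, and so
\[
|f(y_i)|\leq15\,|\xi|\,|u|,\qquad|f(x_i)|\leq5\,|\psi(x_i)|\leq5\sqrt{2k'}\,\|\psi\| .
\]
The value of $|\xi|$ guarantees that $|f'(y_i)|>T|f(y_i)|$ for $i=1,2$. Therefore, the inequality in Lemma \ref{lem.four} holds at $x_1$ or at $x_2$. This gives $|\xi|\,\|\eta\|\leq60\sqrt2\,(k')^{3/2}\,T\,\|\psi\|$, that is,
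\[
|\psi(y)|\,\|\eta\|\leq1860\sqrt2\,(k')^{3/2}\,T^2s^{-1}\,|u|\,\|\psi\| .
\]
The result follows from \eqref{eq.sT}.
\end{proof}

\section{First order perturbation bounds}\label{sec.first}

When $M$ is perturbed in the direction $-\Delta$, the first order change of a null vector $\psi$ is a solution $\varphi$ of
\begin{equation}\label{eq.lin}
M(\la)\,\varphi(\la)=\Delta(\la)\,\psi(\la).
\end{equation}
Estimating $\varphi$ by the norm of the pseudoinverse of a Sylvester matrix leads to \eqref{eq.old}. The two theorems in this section take advantage of the fact that the right-hand side is built from a null vector. For equal minimal indices we even obtain a pointwise bound.

\begin{theorem}\label{thm.equal}
Let $M\in\cP$ have full-Sylvester-rank with $t=0$, and let $\Delta\in\cP$ and $\psi\in\cK_k(M)$. Then \eqref{eq.lin} has a solution of degree at most $k$ such that
\[
|\varphi(x)|\leq24\,kd\,\frac{\|M\|}{\rho^2}\,\|\Delta\|\,|\psi(x)|\qquad\mbox{for all $|x|=1$.}
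\]
In particular, $\|\varphi\|\leq24\,kd\,\|M\|\,\rho^{-2}\,\|\Delta\|\,\|\psi\|$.
\end{theorem}

\begin{proof}
Assume first that $\Delta\neq0$ has degree at most $d-1$. Fix $x$ with $|x|=1$ and consider
\[
M_z:=M-z\,(\la-x)\,\Delta\in\cP,\qquad|z|\leq r:=\frac{\rho}{4\|\Delta\|}.
\]
Since $\|M_z-M\|\leq\rho/2$, each $M_z$ has full-Sylvester-rank and $\mu(M_z)\leq3\mu$. The matrix $S_k(M_z)$ is square and nonsingular. Hence $M_z\varphi_z=\Delta\psi$ has a unique solution $\varphi_z$ of degree at most $k-1$, which is holomorphic in $z$. Note that $\varphi_0$ does not depend on $x$.

The vector $\psi_z:=\psi+z(\la-x)\varphi_z$ belongs to $\cK_k(M_z)$ and satisfies $\psi_z(x)=\psi(x)$. Corollary \ref{cor.speed}, applied to $M_z$, gives
\[
|\psi'(x)+z\,\varphi_z(x)|=|\psi_z'(x)|\leq3kd\mu\,|\psi(x)|\qquad\mbox{for all $|z|\leq r$.}
\]
Cauchy's estimate for the derivative at $z=0$ now yields
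\[
|\varphi_0(x)|\leq\frac{3kd\mu}{r}\,|\psi(x)|=12\,kd\,\frac{\|M\|}{\rho^2}\,\|\Delta\|\,|\psi(x)| .
\]

A general $\Delta\in\cP$ can be written as $\Delta^{(0)}+\la\Delta^{(1)}$ with $\Delta^{(0)}=\Delta(0)$. Both $\Delta^{(0)}$ and $\Delta^{(1)}$ have degree at most $d-1$ and norm at most $\|\Delta\|$. If $\varphi^{(0)}$ and $\varphi^{(1)}$ are the corresponding solutions, then $\varphi=\varphi^{(0)}+\la\varphi^{(1)}$ has the stated properties.
\end{proof}

If $t>0$, the Sylvester matrices are not square and this argument is no longer available. Instead, we solve \eqref{eq.lin} pointwise and correct the result by means of Lemma \ref{lem.interp}. We denote by $\dbar$ the derivative $\partial/\partial\bar y$, and we use Stokes' formula in the form
\begin{equation}\label{eq.stokes}
\frac{1}{2\pi i}\oint_{|y|=r}G(y)\,dy=\frac1\pi\int_{|y|\leq r}\dbar G(y)\,dA(y).
\end{equation}

\begin{theorem}\label{thm.unequal}
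There is an absolute constant $c_0$ with the following property. Let $M\in\cP$ have full-Sylvester-rank with $t>0$, and let $\Delta\in\cP$, $j\in\{k,k'\}$, and $\psi\in\cK_j(M)$. Then \eqref{eq.lin} has a solution of degree at most $j$ and of norm at most
\[
c_0\,(mdk')^8\,\frac{\|M\|^3}{\rho^3\,\delta}\,\|\Delta\|\,\|\psi\| .
\]
\end{theorem}

\begin{proof}
Since $S_{j+1}(M)$ has full row rank, \eqref{eq.lin} has a solution $\varphi$ of degree at most $j$. For polynomial vectors of degree at most $j$, let $\|\cdot\|_*$ denote the distance to $\cK_j(M)$. This is a seminorm, and we have to bound $\|\varphi\|_*$. The proof has three steps.

\emph{Step 1: the pointwise solution.} For $y\in\CC$, let $\Pi(y)=I-M(y)^\dagger M(y)$ be the orthogonal projector onto $\ker M(y)$, and let
\[
\nu(y):=M(y)^\dagger\Delta(y)\psi(y)=\varphi(y)-\Pi(y)\varphi(y).
\]
The definition of $\delta$ implies
\begin{equation}\label{eq.nu}
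|\nu(y)|\leq\|\Delta\|\,|\psi(y)|/\delta .
\end{equation}
Differentiating $M^\dagger=M^*(MM^*)^{-1}$, we find $\dbar M^\dagger=\Pi\,(M')^*(MM^*)^{-1}$, where all the matrices are evaluated at $y$. Since $|(MM^*)^{-1/2}a|=|M^\dagger a|$ for every vector $a$, it follows that
\begin{equation}\label{eq.dnu}
|\dbar\nu(y)|\leq\gamma(y)\,|\nu(y)|,\qquad\gamma:=\|\Pi\,(M')^*(MM^*)^{-1/2}\|_F .
\end{equation}
The same formula shows that $\gamma^2=\dbar\tr(M'M^\dagger)$. The leading coefficient of $M$ has full rank, so $\tr(M'M^\dagger)=md/y+O(|y|^{-2})$ as $y\to\infty$. By \eqref{eq.stokes}, $\int_\CC\gamma^2\,dA=\pi md$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq.gamma}
\frac1\pi\int_{|y|\leq1}\gamma\,dA\leq\sqrt{md}.
\end{equation}

\emph{Step 2: the unit disc.} Let $N(\la)$ be a minimal basis dual to $M(\la)$. There is a unique smooth function $c:\CC\to\CC^n$ with $N(y)^Tc(y)=\varphi(y)-\nu(y)$. Put $\eta_y(\la):=N(\la)^Tc(y)\in\cK_{k'}(M)$ and
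\[
\Gamma(y):=Q_y(\varphi-\eta_y)=\frac{\varphi(\la)-\eta_y(\la)-\nu(y)}{\la-y}.
\]
This is a polynomial vector in $\la$, of degree at most $j$, which depends smoothly on $y$. Two vectors of $\cK_{j+1}(M)$ with the same value at $y$ differ by an element of $(\la-y)\cK_j(M)$. Therefore, modulo $\cK_j(M)$, $\Gamma(y)$ does not change if $\eta_y$ is replaced by any vector of $\cK_{j+1}(M)$ with the same value at $y$.

The operator $Q_y$ depends holomorphically on $y$, so $\dbar\Gamma(y)=-Q_y\zeta_y$, where $\zeta_y(\la)=N(\la)^T\dbar c(y)$. Note that $\zeta_y\in\cK_{k'}(M)$ and $\zeta_y(y)=-\dbar\nu(y)$. For $|y|\leq1$, let $\eta$ be the vector given by Lemma \ref{lem.interp} for $u=\zeta_y(y)$. Then $Q_y\zeta_y-Q_y\eta\in\cK_j(M)$ and, by \eqref{eq.nu} and \eqref{eq.dnu}, $|u|\leq\gamma(y)\|\Delta\|\,|\psi(y)|/\delta$. Using \eqref{eq.div}, we obtain
\[
\|\dbar\Gamma(y)\|_*\leq k'A\,\gamma(y)\,\|\Delta\|\,\|\psi\|/\delta .
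\]
(If $\psi(y)=0$, then $u=0$ and the left-hand side vanishes.) Let $\langle\cdot\rangle$ denote the mean over $|y|=1$. From \eqref{eq.stokes} and \eqref{eq.gamma},
\begin{equation}\label{eq.B}
\|\langle y\,\Gamma(y)\rangle\|_*\leq B:=k'A\sqrt{md}\;\|\Delta\|\,\|\psi\|/\delta .
\end{equation}

\emph{Step 3: the exterior of the disc.} Apply Steps 1 and 2 to $\rev_dM$, $\rev_d\Delta$, $\rev_j\psi$, and $\rev_j\varphi$, and denote the resulting objects with hats. The bound \eqref{eq.B} holds for $\wh\Gamma$ with the same $B$. Since $\rev_j$ is an isometry that maps $\cK_j(\rev_dM)$ onto $\cK_j(M)$, we get
\[
\|\langle y^{-1}\rev_j\wh\Gamma(1/y)\rangle\|_*\leq B .
\]
For $|y|=1$ we have $\wh\nu(1/y)=y^{-j}\nu(y)$. Also, the vector $y\rev_{j+1}\eta_y\in\cK_{j+1}(\rev_dM)$ has the same value at $1/y$ as $\wh\eta_{1/y}$, so we may use it to compute $\wh\Gamma(1/y)$. Thus, modulo $\cK_j(M)$,
\[
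y^{-1}\rev_j\wh\Gamma(1/y)\equiv-\,\frac{\la\,\varphi(\la)-y\,\eta_y(\la)-\la^{j+1}y^{-j}\nu(y)}{\la-y}.
\]
Adding $y\,\Gamma(y)$ cancels the term in $\eta_y$ and leaves
\[
y\,\Gamma(y)+y^{-1}\rev_j\wh\Gamma(1/y)\equiv-\varphi(\la)+\sum_{i=0}^j\la^i\,y^{-i}\nu(y).
\]
Now take the mean over $|y|=1$. By Bessel's inequality and \eqref{eq.nu}, the mean of the last sum has norm at most $\|\Delta\|\,\|\psi\|/\delta$. Hence $\|\varphi\|_*\leq2B+\|\Delta\|\,\|\psi\|/\delta$, and the theorem follows from the value of $A$.
\end{proof}

\section{Perturbations of dual minimal bases}\label{sec.main}

We are ready to state the main result of the paper. It contains \cite[Theorem 7.1]{VD}, because the condition in \eqref{eq.old} implies $\veps<\theta_1(M)\leq\rho$. Moreover, for complex perturbations the radius $\rho$ cannot be enlarged, since by Theorem \ref{thm.known} the right minimal indices change as soon as full-Sylvester-rank is lost.

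\begin{theorem}\label{thm.main}
Let $\FF=\RR$ or $\CC$. Let $M\in\cP$ have full-Sylvester-rank, let $N$ be any minimal basis dual to $M$, and let $\wt M\in\cP$, all with coefficients in $\FF$. Assume that
\[
\veps:=\|\wt M-M\|<\rho(M),
\]
and define $K$ as follows, where $c$ is an absolute constant.
\begin{itemize}
\item[\rm(a)] If $t=0$, then $\displaystyle K:=48\,k'd\,\frac{\|M\|}{\rho\,(\rho-\veps)}$.
\item[\rm(b)] If $t>0$, then $\displaystyle K:=c\,(mdk')^8\,\frac{\|M\|^3}{(\rho-\veps)^3\,(\delta-\veps)}$.
\end{itemize}
Then $\wt M$ has full-Sylvester-rank and has a dual minimal basis $\wt N$ over $\FF$, with the same row degrees as $N$, such that
\begin{equation}\label{eq.main}
\frac{\|\wt N-N\|_F}{\|N\|_F}\leq\min\left\{K,\ \frac{2}{\theta_2(M)}\right\}\,\veps .
\end{equation}
\end{theorem}

\begin{proof}
We can assume $\veps>0$. Let $\Delta=(\wt M-M)/\veps$ and $M_r=M+r\Delta$ for $0\leq r\leq\veps$. Each $M_r$ has full-Sylvester-rank and satisfies
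\begin{equation}\label{eq.path}
\rho(M_r)\geq\rho-r,\qquad\delta(M_r)\geq\delta-r,\qquad\|M_r\|\leq\|M\|+\veps<2\|M\| .
\end{equation}
Fix $j\in\{k,k'\}$ and let $P_r$ be the orthogonal projector onto $\cK_j(M_r)=\ker S_{j+1}(M_r)$. It is smooth in $r$, because $S_{j+1}(M_r)$ has full row rank. Differentiating $S_{j+1}(M_r)P_r=0$ and $P_r^2=P_r=P_r^*$, we obtain
\[
\|\dot P_r\|_2=\|(I-P_r)\dot P_rP_r\|_2=\|S_{j+1}(M_r)^\dagger S_{j+1}(\Delta)P_r\|_2 .
\]
The last matrix maps each $\psi\in\cK_j(M_r)$ to the solution of least norm of $M_r\varphi=\Delta\psi$ among those of degree at most $j$. So, its norm is bounded by Theorem \ref{thm.equal} or Theorem \ref{thm.unequal}. Integrating in $r$ and using \eqref{eq.path}, we get $\|P_\veps-P_0\|_2<K\veps$, with $c=8c_0$.

On the other hand, $P_\veps$ and $P_0$ have the same rank, and $S_{j+1}(M)P_\veps=-\veps S_{j+1}(\Delta)P_\veps$. Therefore,
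\[
\|P_\veps-P_0\|_2=\|(I-P_0)P_\veps\|_2=\veps\,\|S_{j+1}(M)^\dagger S_{j+1}(\Delta)P_\veps\|_2\leq\frac{\veps}{\theta_2(M)} .
\]

Now replace each column of $N^T$, of degree $j$, by its orthogonal projection onto $\cK_j(\wt M)$. The resulting matrix has coefficients in $\FF$ and satisfies \eqref{eq.main} with \emph{strict} inequality, but it might not be a basis. To correct this, consider the $\FF$-vector space of $n$-tuples of null vectors of $\wt M$ whose degrees are at most the corresponding row degrees of $N$. The tuples that are linearly dependent over $\FF(\la)$ form an algebraic subset. This subset is proper, because by Theorem \ref{thm.known} the space contains a minimal basis. Hence an arbitrarily small change gives an independent tuple $\wt N^T$ that still satisfies \eqref{eq.main}. The sum of its degrees is at most $md$, which is the sum of the right minimal indices of $\wt M$. So, $\wt N$ is a minimal basis and has the same row degrees as $N$.
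\end{proof}

The numbers $\rho$ and $\delta$ in $K$ may be replaced by any lower bounds larger than $\veps$. In particular, by \eqref{eq.order}, $\delta$ may be replaced by $\rho$.

\begin{remark}
The backward error bound for strong $\ell$-ifications in \cite[Theorem 9.2]{VD} concerns the case $t=0$ and $d=\ell$, and its proof uses \cite[Theorem 7.1]{VD} only through the conclusion of that theorem. Consequently, that bound remains valid under the hypothesis $\|\Delta M\|\leq\rho/2$, with its factor $2/\theta_2(M)$ replaced by $\min\{2/\theta_2(M),\,96\,k'\ell\,\|M\|/\rho^2\}$.
\end{remark}

\section{Comparison with previous bounds and optimality of the exponents}\label{sec.sharp}

All the matrices in this section are pencils, i.e., $d=1$, built from Kronecker blocks. We denote by $L_j(\la)$ the $j\times(j+1)$ pencil given by
\[
(L_j(\la)x)_i=\la x_{i-1}-x_i,\qquad i=1,\dots,j,\qquad x=(x_0,\dots,x_j)^T .
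\]
The coefficient of $\la^l$ in the entry $f_i$ of a polynomial vector is written $f_{i,l}$, and $e_i$ is the $i$th unit vector.

\begin{lemma}\label{lem.chain}
The following statements hold.
\begin{itemize}
\item[\rm(a)] For $\omega>0$, the matrix $S_J(L_j(\omega\la))$ has full rank, and its smallest singular value is at least $J^{-1}\max\{\omega,1/\omega\}^{-J}$.
\item[\rm(b)] If $j\geq J+1$, $\deg x\leq J-1$, and $f=L_j(\omega\la)x$ with $\omega>0$, then $\sum_{l=0}^J\omega^{-l}f_{l+1,l}=0$.
\item[\rm(c)] Let $M(\la)$ be a pencil and $\omega\geq1$. Then $S_J(M+\Delta)$ has full rank for every pencil $\Delta$ with $\sqrt J\,\|\Delta\|<\sigma_{\min}(S_J(M(\la/\omega)))$.
\end{itemize}
\end{lemma}

\begin{proof}
The equations $f_{i,l}=\omega x_{i-1,l-1}-x_{i,l}$ decouple according to the value of $i-l$ into bidiagonal blocks with at most $J$ columns. A block has one more row than columns if $1\leq i-l\leq j-J$, it has one more column than rows if $j-J<i-l\leq0$, and it is square otherwise. The first two types cannot occur together. After deleting the last row or column if necessary, each block is a triangular Toeplitz matrix with entries $\omega$ and $-1$. Its inverse is a sum of at most $J$ shifts with coefficients of modulus at most $\max\{\omega,1/\omega\}^J$. This proves (a). The sum in (b) telescopes. Part (c) holds because the substitution $\la\mapsto\la/\omega$ preserves the ranks of the Sylvester matrices and does not increase $\|\Delta\|$.
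\end{proof}

Parts (a) and (c), together with Theorem \ref{thm.known}, imply
\begin{equation}\label{eq.Lrho}
\delta(L_j(\omega\la))\geq\rho(L_j(\omega\la))\geq j^{-3/2}\qquad\mbox{for all $\omega\geq1$.}
\end{equation}
Our first example shows that Theorem \ref{thm.main} can improve both the neighborhood and the bound in \eqref{eq.old} by exponential factors.

\begin{example}\label{ex.one}
Let $M(\la)=L_k(2\la)$, so that $t=0$, $\|M\|\leq\sqrt5$, and $\rho\geq k^{-3/2}$. In every polynomial solution of $M\varphi=e_1$, the last entry is $(2\la)^k\varphi_0-(2\la)^{k-1}$. Hence $\|\varphi\|\geq2^{k-1}$ and $\theta_2(M)\leq2^{1-k}$. So, \eqref{eq.old} requires $\veps<2^{-k}$ and has an amplification factor of at least $2^k$. In contrast, Theorem \ref{thm.main} applies to all $\veps\leq\frac12k^{-3/2}$, with a factor of at most $215\,k^4$.
\end{example}

Next we prove that the powers of $\rho$ in Theorem \ref{thm.main} are the right ones.

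\begin{theorem}\label{thm.sharp}
Let $\alpha,\beta\geq0$ and let $p$ be a polynomial in two variables. Suppose that, for every pencil $M$ with full-Sylvester-rank and $t=0$, every dual minimal basis $N$, and all sufficiently small $\veps$, the conclusion of Theorem \ref{thm.main} holds with the right-hand side of \eqref{eq.main} replaced by $K_0\,\veps$, where
\[
K_0=p(m,n)\,\frac{\|M\|^{\alpha+\beta-1}}{\rho^{\alpha}\,\delta^{\beta}} .
\]
Then $\alpha\geq2$. If the same is supposed for $t>0$ instead of $t=0$, then $\alpha\geq3$.
\end{theorem}

\begin{proof}
Any nonzero $\psi\in\cK_k(M)$ is a column of some $N^T$ with $\|N\|_F\leq2\|\psi\|$. Take $\wt M=M-\veps\Delta$ with $\|\Delta\|=1$, and let $\wt\psi$ be the corresponding column of $\wt N^T$. A limit point of $(\wt\psi-\psi)/\veps$ as $\veps\to0$ is a vector $\varphi$ such that
\begin{equation}\label{eq.nec}
M\varphi=\Delta\psi,\qquad\deg\varphi\leq k,\qquad\|\varphi\|\leq2K_0\|\psi\| .
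\end{equation}
We write $a\lesssim b$ if $a\leq Ck^Cb$ for an absolute constant $C$ and all large $k$. We will construct pencils of size polynomial in $k$, with $1\leq\|M\|\leq6$, $\delta\gtrsim1$, and $\rho\gtrsim2^{-k}$. For these pencils, $K_0$ is at most $2^{\alpha k}$ times a polynomial in $k$. So, it suffices to deduce from \eqref{eq.nec} that $K_0\gtrsim4^k$ in the first case and $K_0\gtrsim8^k$ in the second.

\emph{The case $t=0$.} Let $M(\la)=L_k(\la)\oplus L_k(4\la)$. By \eqref{eq.Lrho}, $\delta\gtrsim1$. Lemma \ref{lem.chain}-(a) gives $\sigma_{\min}(S_k(M(\la/2)))\gtrsim2^{-k}$, so $\rho\gtrsim2^{-k}$ by Lemma \ref{lem.chain}-(c). Let $\psi=(1,\la,\dots,\la^k)^T\oplus0$, and let $\Delta$ have a single nonzero entry, equal to $1$, in the first column and in the first row of the second block. As in Example \ref{ex.one}, any $\varphi$ in \eqref{eq.nec} has $\|\varphi\|\geq4^{k-1}$. Hence $K_0\gtrsim4^k$.

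\emph{The case $t>0$.} Let $\sigma=2^{-k}$. The pencil $M(\la)$ acts on a scalar $a$ and on vectors $b^{(0)},\dots,b^{(k-1)}\in\CC^{k+2}$, $g\in\CC^{k+1}$, and $h\in\CC^{k+3}$. Its block rows are
\[
L_{k+1}(2\la)\,b^{(r)}+\sigma a\,e_{r+1}\quad(r=0,\dots,k-1),\qquad L_k(4\la)\,g,\qquad L_{k+2}(4\la)\,h+\sigma g_0\,e_1 .
\]
Here $m=(k+1)(k+2)$ and $n=k+3$. So, $\lfloor m/n\rfloor=k$, in agreement with our notation, and $k'=t=k+1$. The terms in $\sigma$ have norm $\sigma\sqrt k$, so \eqref{eq.Lrho} gives $\delta\gtrsim1$. To bound $\rho$, we treat the two ranks in Theorem \ref{thm.known}-(b) with different scalings.

First, consider $M(\la/2)$ acting on a vector of degree at most $k-1$ whose image has norm at most $1$. Lemma \ref{lem.chain}-(b), applied to the $r$th block, shows that the coefficient of $\la^r$ in $\sigma a$ has modulus at most $\sqrt{k+1}$. Hence $\sigma\|a\|\lesssim1$. Lemma \ref{lem.chain}-(a) then gives, in turn, $\|b^{(r)}\|\lesssim1$, $\|g\|\lesssim2^k$, $\sigma\|g_0\|\lesssim1$, and $\|h\|\lesssim2^k$. Thus, $S_k(M(\la/2))$ has full column rank and smallest singular value $\gtrsim2^{-k}$.

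Second, consider $M(\la/4)$ and a right-hand side of degree at most $k+1$ and norm at most $1$. We construct a solution of degree at most $k$. Take $a=0$. By Lemma \ref{lem.chain}-(a), the first $k$ block equations have solutions with $\|b^{(r)}\|\lesssim2^k$, and the next one has a solution with $\|g\|\lesssim1$. The range of $S_{k+1}(L_{k+2}(\la))$ has codimension one, so it is described by the condition in Lemma \ref{lem.chain}-(b). We can enforce this condition in the last block equation by adding to $g$ the null vector $\xi\,(1,\la,\dots,\la^k)^T$, with $\sigma|\xi|\lesssim1$. That equation then has a solution with $\|h\|\lesssim1$. Thus, $S_{k+1}(M(\la/4))$ has full row rank and smallest singular value $\gtrsim2^{-k}$.

By Lemma \ref{lem.chain}-(c), $M$ has full-Sylvester-rank and $\rho\gtrsim2^{-k}$. Now let $\psi$ be given by $a=1$, $g=0$, $h=0$, and
\[
b^{(r)}_i=0\quad\mbox{for $i\leq r$},\qquad b^{(r)}_i=\sigma\,(2\la)^{i-r-1}\quad\mbox{for $i>r$}.
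\]
Then $\psi\in\cK_k(M)$ and $\|\psi\|^2\leq1+(4/3)^2<3$. Let $\Delta$ have a single nonzero entry, equal to $1$, in the column of $a$ and in the first row of the last block. The components $g$ and $h$ of any $\varphi$ in \eqref{eq.nec} satisfy
\[
g=\xi\,(1,4\la,\dots,(4\la)^k)^T,\qquad L_{k+2}(4\la)\,h=(1-\sigma\xi)\,e_1
\]
for some $\xi\in\CC$. Lemma \ref{lem.chain}-(b) forces $\xi=1/\sigma=2^k$. Therefore, $\|\varphi\|\geq8^k$ and $K_0\gtrsim8^k$.
\end{proof}

\section{Conclusions}\label{sec.concl}

We have extended the perturbation theorem for minimal bases dual to a full-Sylvester-rank matrix to the whole ball, of radius $\rho$, in which complex perturbations preserve the right minimal indices. We have also bounded the sensitivity of these bases in terms of $\rho$ and $\delta$, with exponents that depend neither on the size nor on the degree. Among bounds with polynomial dependence on the size and on $\delta^{-1}$, the optimal power of $\rho^{-1}$ is two when the right minimal indices are equal and three when they are not.

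Some questions remain open. For $t>0$, we do not know whether the factor $\|M\|/\delta$ can be removed from Theorem \ref{thm.main}. Thus, for bounds in terms of $\rho$ alone, our results only place the optimal exponent between $3$ and $4$ in that case. In addition, the constant $c$ produced by our proof is large, and we have not tried to optimize the polynomial factors. Finally, it would be interesting to obtain similar results for the prescribed row degrees considered in \cite{DV2}.

\end{document}
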